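\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
{\theoremstyle{remark} \newtheorem{remark}{Remark}}

\newcommand{\eps}{\varepsilon}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Multi-agent Liquid Democracy: a short proof]{Multi-agent Liquid Democracy with a penalty factor: A Short Proof of Bersetche's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bersetche introduced a model of liquid democracy in which votes may be split and a fraction $\eps\in(0,1)$ of the weight is lost at every step. His main theorem states that, for nonnegative initial weights, the model satisfies three properties of classic delegation up to errors that vanish with $\eps$, conserves total weight (lost weight included), and has Nash equilibria. We give a short, self-contained proof of the whole theorem. Its two substantial parts both follow from one identity describing the effect of a change in a single agent's delegation. With Brouwer's theorem, the identity gives the equilibria. It also gives an exact formula for the error in the delegation property, which concerns an agent outside delegation cycles who, like her proxies, retains no weight.
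\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Liquid democracy (LD) lets each member of a group cast her vote or hand it to a proxy, who may hand it on in turn. When agents care about who finally casts their vote, the choice of proxies becomes a game \cite{BGL}. If votes are indivisible, this game need not have a pure Nash equilibrium \cite{EGP,NSV}.

Bersetche \cite{B} restores equilibria by allowing votes to be split and by charging a penalty $\eps\in(0,1)$ at each step. His main result \cite[Theorem 4.2]{B} makes five assertions about the resulting voting weight measure $V^\eps$, for nonnegative initial weights. Informally:
\begin{itemize}
\item[(I)] With undivided unit votes, $V^\eps$ tends to the classic measure as $\eps\to0$.
\item[(II)] Fix the delegations, and an agent outside delegation cycles who, like her proxies, retains nothing. The effect of her copying her proxies, instead of delegating to them, vanishes as $\eps\to0$.
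\item[(III)] An agent receives at least what she retains, up to a factor $1-\eps$, and receives nothing if she retains nothing.
\item[(IV)] Total weight, including lost weight, is conserved.
\item[(V)] The delegation game has a Nash equilibrium for every $\eps\in(0,1)$.
\end{itemize}
The precise statement is Theorem \ref{teo:main}. The purpose of this note is to prove it more simply.

\subsection*{Contribution}
Most of the work in \cite{B} goes into (II) and (V). Property (II) is proved there by column operations, a change of variables, estimates on the resulting error matrix, and a block decomposition of the delegation matrix. A second route, also indicated there, requires the limit of $V^\eps$ as $\eps\to0$ and an exact delegation theorem for that limit. Property (V) is proved separately, by showing that best-response sets are convex and applying the theorems of Berge and Kakutani.

We derive both properties from Lemma \ref{lem:change}, whose proof is one matrix computation. For (II), the lemma computes the error exactly. For (V), it shows that the gain from a deviation has the sign of an affine function of that deviation, so Brouwer's theorem applies directly. Property (I) follows by counting along delegation chains. Properties (III) and (IV) already have short proofs in \cite{B}, and we include essentially those. The proof uses no limit measure, block decomposition or set-valued map. The only results quoted are Brouwer's theorem and two basic facts about projection onto a convex set.

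\subsection*{Related work}
Damping along delegation chains appears in viscous democracy \cite{BBCV}. Random walks are used to define fractional delegation rules in \cite{US} and to measure power in \cite{GNPSSW}. A Markov chain description of the limit of $V^\eps$ is sketched in \cite[Section 3.6]{B}.

Our tools are not new. Lemma \ref{lem:change} is a form of the resolvent identity, known for Markov decision processes as the performance difference lemma \cite[Lemma 6.1]{KL}. A scalar case occurs inside the convexity argument of \cite[Theorem 4.1]{B}. Our fixed point step is the textbook proof \cite[Chapter I]{KS} of the Hartman--Stampacchia theorem \cite{HS}. The closest equilibrium arguments are those for stochastic games in \cite{DLMWY,ZRL,BPV}, which we compare with ours in Section \ref{sec:relation}. What we add is the exact formula \eqref{eq:exact} and the reduction of both (II) and (V) to the one identity.

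\subsection*{Organization of the paper}
Section \ref{sec:preli} recalls the model and explains the idea. Section \ref{sec:formal} proves the identity and (I)--(IV). Section \ref{sec:nash} proves (V) and assembles the main theorem.

\section{Preliminaries and main ideas}\label{sec:preli}

\subsection{Preliminaries}
The model is that of \cite{B}. Let $N=\{1,\dots,n\}$ and $X=\{x\in\R^n_{\ge0}:\sum_jx_j=1\}$. Agent $i\in N$ chooses a \emph{delegation weighting} $x_i\in X$: she retains the fraction $x_{ii}$ and passes the fraction $x_{ij}$ to agent $j\ne i$. The \emph{delegation matrix} $P=(x_1|\dots|x_n)$ has these vectors as columns, so $P_{ji}=x_{ij}$. We write $\calP^n$ for the set of delegation matrices, $\calA^n$ for those with entries in $\{0,1\}$, and $(y|x_{-k})$ for $P$ with its $k$-th column replaced by $y$. We split
\[
P=\Lambda+\Pt
\]
into its diagonal and off-diagonal parts. Unit vectors are denoted by $e_i$ and the all-ones vector by $\one$, in the dimension required by the context. Inequalities between vectors are entrywise.

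A set $C\subseteq N$ is a \emph{delegation cycle} if every $i\in C$ satisfies $x_{ii}=0$ and $x_{ij}=0$ for all $j\notin C$. The \emph{classic measure} is
\[
V^c(P):=\lim_{r\to\infty}\Lambda P^r\one,\qquad P\in\calA^n.
\]

\subsection{The voting weight measure}
Throughout, $0<\eps<1$ and $t:=1-\eps$. An artificial agent $n+1$ collects the lost weight. The inherent weights of the agents form a vector $f\in\R^{n+1}_{\ge0}$, and we put $\bar f:=(f_1,\dots,f_n)$. Let
\[
P^\eps:=\begin{pmatrix}tP&0\\ \eps\one^\top&1\end{pmatrix},
\]
with off-diagonal part $\Pt^\eps$. The voting weights are
\[
V_i^\eps(P,f):=P^\eps_{ii}\,\big[(I-\Pt^\eps)^{-1}f\big]_i,\qquad 1\le i\le n+1.
\]
If $u\in\R^n$ denotes the first $n$ entries of $(I-\Pt^\eps)^{-1}f$, this definition reads
\begin{equation}\label{eq:V}
u=\bar f+t\Pt u,\qquad V^\eps(P,f)=\big(t\Lambda u,\ f_{n+1}+\eps\,\one\cdot u\big).
\end{equation}

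\subsection{Motivation}
The number $u_k$ is the total weight that passes through agent $k$. If she alone changes her weighting, the outcome changes by the weight that now passes through her, times the effect of redirecting one unit of it once. The first factor is nonnegative and the second is linear in her change. For (V) only the sign of the product matters. For (II) the second factor can be computed, and it is of order $\eps$.

\section{Formal framework}\label{sec:formal}

\subsection{Well-definedness, self-selection and conservation}
The matrix $t\Pt$ is nonnegative and its column sums are at most $t<1$. Hence $I-t\Pt$ is invertible, so is $I-\Pt^\eps$, and
\begin{equation}\label{eq:series}
u=\sum_{r\ge0}t^r\Pt^r\bar f\ \ge\ \bar f\ \ge\ 0.
\end{equation}

\begin{theorem}\label{teo:basic}
For every $P\in\calP^n$ and $f\in\R^{n+1}_{\ge0}$, the entries of $V^\eps(P,f)$ are nonnegative and add up to $\one\cdot f$. For $i\in N$ we have $V_i^\eps(P,f)\ge tP_{ii}f_i$, and $V_i^\eps(P,f)=0$ if $P_{ii}=0$.
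\end{theorem}

\begin{proof}
By \eqref{eq:V}, $t\Lambda u=tPu-u+\bar f$. The columns of $P$ add up to one, so $\one\cdot t\Lambda u=\one\cdot\bar f-\eps\,\one\cdot u$. Adding the last entry of $V^\eps(P,f)$ gives $\one\cdot f$. The other claims are immediate from \eqref{eq:V} and $u\ge\bar f\ge0$.
\end{proof}

\subsection{The generalization property}

\begin{theorem}\label{teo:classic}
If $P\in\calA^n$ and $j\in N$, then $0\le V_j^c(P)-V_j^\eps(P,\one)\le n^2\eps$.
\end{theorem}

\begin{proof}
If $P_{jj}=0$, both weights vanish, so assume $P_{jj}=1$. Let $S$ be the set of agents $i$ whose chain $e_i,Pe_i,P^2e_i,\dots$ reaches $e_j$, and let $d_i\le n-1$ be the first step at which it does. Under $P$ the vote then stays at $j$, so $V_j^c(P)=\#S$. Under $\Pt$ it follows the same chain and is deleted after reaching $j$. Thus $(\Pt^re_i)_j$ equals $1$ if $i\in S$ and $r=d_i$, and $0$ otherwise. By \eqref{eq:series},
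\[
V_j^\eps(P,\one)=\sum_{i\in S}t^{d_i+1}.
\]
The claim follows from $0\le1-t^{d_i+1}\le n\eps$.
\end{proof}

\subsection{Changing one delegation weighting}
Let $M:=t\Lambda(I-t\Pt)^{-1}$, so that $M\bar f=t\Lambda u$ consists of the first $n$ entries of $V^\eps(P,f)$. This matrix depends continuously on $P$ and satisfies
\begin{equation}\label{eq:M}
M=t\Lambda+tM\Pt.
\end{equation}
Taking the $i$-th column, we get
\begin{equation}\label{eq:step}
Me_i=tMx_i\qquad\text{whenever }x_{ii}=0.
\end{equation}
Let $M^{(k)}$ be $M$ with its $k$-th column replaced by $e_k$. The replacement reflects that the weight which $k$ assigns to herself is cast and does not circulate further.

\begin{lemma}\label{lem:change}
Let $P\in\calP^n$, $k\in N$ and $y\in X$. Mark with a prime the objects associated with $P':=(y|x_{-k})$ and the same $f$. Then
\[
M'\bar f-M\bar f=t\,u'_k\,M^{(k)}(y-x_k).
\]
\end{lemma}

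\begin{proof}
Using $M'\bar f=t\Lambda'u'$ and $\bar f=(I-t\Pt')u'$, and then \eqref{eq:M}, we obtain
\[
M'\bar f-M\bar f=(t\Lambda'+tM\Pt'-M)u'=t\big[(\Lambda'-\Lambda)+M(\Pt'-\Pt)\big]u'.
\]
All columns of the bracket vanish except the $k$-th. With $z:=y-x_k$, that column is $z_ke_k+M(z-z_ke_k)=M^{(k)}z$.
\end{proof}

\subsection{The delegation property}
The following is the setting of \cite[Definition 3.3]{B}.

\begin{definition}[Copying one's proxies]\label{def:copy}
Let $P\in\calP^n$, $k\in N$ and $D:=\{i\in N:x_{ki}>0\}$. Assume that $x_{ii}=0$ for all $i\in D\cup\{k\}$ and that $k$ belongs to no delegation cycle. Put $s:=\sum_{i\in D}x_{ki}x_{ik}$, define $x_k^*$ by
\begin{equation}\label{eq:copy}
\sum_{i\in D}x_{ki}x_i=se_k+(1-s)x_k^*,
\end{equation}
and let $P^*:=(x_k^*|x_{-k})$.
\end{definition}

Here $s<1$, since otherwise $x_i=e_k$ for all $i\in D$ and $D\cup\{k\}$ would be a delegation cycle. The left side of \eqref{eq:copy} lies in $X$ and has $k$-th entry $s$. Hence $x_k^*\in X$ and $x^*_{kk}=0$.

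\begin{theorem}\label{teo:delegation}
In the setting of Definition \ref{def:copy}, let $f\in\R^{n+1}_{\ge0}$ and let $u$ be given by \eqref{eq:V}. Then
\begin{equation}\label{eq:exact}
V^\eps(P,f)-V^\eps(P^*,f)=\eps(1+ts)\,u_k\,\big(e_{n+1}-V^\eps(P^*,e_k)\big).
\end{equation}
The number $\hat u_k:=\sum_{r\ge0}(\Pt^r\bar f)_k$, which does not depend on $\eps$, is finite, and
\begin{equation}\label{eq:rate}
\|V^\eps(P,f)-V^\eps(P^*,f)\|_\infty\le(1+s)\,\hat u_k\,\eps.
\end{equation}
\end{theorem}

\begin{proof}
Let $M^*$ be the matrix associated with $P^*$, and put $m:=M^*e_k$. By \eqref{eq:step} for $P^*$, we have $m=tM^*x_k^*$ and $M^*e_i=tM^*x_i$ for $i\in D$. Together with \eqref{eq:copy}, this gives
\[
M^*x_k=\sum_{i\in D}x_{ki}M^*e_i=tM^*\big(se_k+(1-s)x_k^*\big)=(ts+1-s)m=(1-\eps s)m.
\]
Apply Lemma \ref{lem:change} to the change from $P^*$ to $P$. As the $k$-th entry of $x_k-x_k^*$ is zero,
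\[
M\bar f-M^*\bar f=t\,u_kM^*(x_k-x_k^*)=u_k\big(t(1-\eps s)-1\big)m=-\eps(1+ts)\,u_k\,m.
\]
These are the first $n$ entries of \eqref{eq:exact}. The last entries agree too, because the entries of each side add up to zero by Theorem \ref{teo:basic}.

It remains to bound $u_k$. The set of agents reachable from $k$ through positive delegations, $k$ included, is not a delegation cycle. No weight is delegated out of this set, so it contains some $j$ with $x_{jj}>0$. If $\ell$ is the length of a shortest path from $k$ to $j$, then $p:=x_{jj}(\Pt^\ell)_{jk}>0$. Iterating $u\ge t\Pt u$ gives $u\ge t^\ell\Pt^\ell u$, so by Theorem \ref{teo:basic}
\[
t^{\ell+1}p\,u_k\le t\,x_{jj}u_j=V_j^\eps(P,f)\le\one\cdot f.
\]
By \eqref{eq:series}, $u_k$ increases to $\hat u_k$ as $t\uparrow1$. Hence $u_k\le\hat u_k\le(\one\cdot f)/p$. Finally, $e_{n+1}$ and $V^\eps(P^*,e_k)$ have entries in $[0,1]$, so \eqref{eq:exact} implies \eqref{eq:rate}.
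\end{proof}

\begin{remark}\label{rem:sharp}
The proof of \cite[Theorem 3.8]{B} gives \eqref{eq:rate} with $2n/(1-s)$ in place of $1+s$. The factor $1+s$ cannot be lowered in general. For $0\le s<1$, take
\[
n=3,\quad k=1,\quad f=e_1,\quad x_1=e_2,\quad x_2=se_1+(1-s)e_3,\quad x_3=e_3.
\]
Then $x_1^*=e_3$, $m=t^2e_3$ and $u_1=1/(1-t^2s)$, so the left side of \eqref{eq:rate} equals $\eps(1+ts)t^2/(1-t^2s)$. Its ratio to the right side tends to $1$ as $\eps\to0$. For fixed $\eps$, the left side tends to $t^2$ as $s\to1$. Thus the threshold in (II) must depend on $P$, as it does in \cite{B}.
\end{remark}

\section{Equilibrium Analysis}\label{sec:nash}

\subsection{The Delegation Game}
Each agent $i\in N$ has a preference vector $w_i\in\R^{n+1}$, with entries of any sign. In the game $\mathcal G(N,U,W,\eps)$, where $W=\{w_1,\dots,w_n\}$, she chooses $x_i\in X$ and receives
\[
U_i(P):=w_i\cdot V^\eps(P,e_i).
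\]
A matrix $P\in\calP^n$ is a \emph{Nash equilibrium} if $U_i((y|x_{-i}))\le U_i(P)$ for all $i\in N$ and $y\in X$.

\subsection{Equilibrium with a positive penalty factor}
We use the following facts about a nonempty compact convex set $K\subset\R^d$; see \cite[Chapter I]{KS}. Every continuous map $K\to K$ has a fixed point (Brouwer's theorem). The nearest-point projection $\pi_K:\R^d\to K$ is continuous, and
\begin{equation}\label{eq:proj}
(z-\pi_K(z))\cdot(y-\pi_K(z))\le0\qquad\text{for all }z\in\R^d,\ y\in K.
\end{equation}

\begin{theorem}\label{teo:nash}
For all $w_1,\dots,w_n\in\R^{n+1}$ and $0<\eps<1$, the game $\mathcal G(N,U,W,\eps)$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $c_i:=(w_{ij}-w_{i,n+1})_{j\in N}$. The entries of $V^\eps(P,e_i)$ add up to one, so $U_i(P)=w_{i,n+1}+c_i\cdot Me_i$. The vector $g_i(P):=(M^{(i)})^\top c_i$ depends continuously on $P$. Lemma \ref{lem:change} with $f=e_i$ gives
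\begin{equation}\label{eq:gain}
U_i((y|x_{-i}))-U_i(P)=t\,u_i'\;g_i(P)\cdot(y-x_i),
\end{equation}
where $u_i'\ge0$ by \eqref{eq:series}. By Brouwer's theorem, the map
\[
P\longmapsto\big(\pi_X(x_1+g_1(P))\,\big|\dots\big|\,\pi_X(x_n+g_n(P))\big)
\]
has a fixed point $P\in\calP^n$. At this point, \eqref{eq:proj} with $z=x_i+g_i(P)$ says that $g_i(P)\cdot(y-x_i)\le0$ for all $i\in N$ and $y\in X$. By \eqref{eq:gain}, no agent gains by deviating.
\end{proof}

\subsection{Relation with similar arguments in the literature}\label{sec:relation}
In \cite[Section 4.3]{B}, each agent may be confined to a nonempty compact convex set $X_i\subseteq X$. The proof above covers this variant: use $\pi_{X_i}$ in the $i$-th column and apply Brouwer's theorem on $X_1\times\dots\times X_n$.

The delegation game can be viewed as a stochastic game with discount factor $t$, whose state is the current holder of the vote. Theorem \ref{teo:nash} could therefore be deduced from Fink's existence theorem \cite{F}, but this would only move the work into that theorem, which rests on Kakutani's. Deng, Li, Mguni, Wang and Yang \cite{DLMWY} reprove Fink's theorem with Brouwer's theorem, using a map modeled on Nash's and an optimality criterion for Markov decision processes. Zhang, Ren and Li \cite{ZRL} use the performance difference lemma to identify equilibria with fixed points of a projected gradient map. They assume that every state is visited with positive probability, which fails in general for a vote starting at a single agent. Barakat, Panageas and Varvitsiotis \cite{BPV} prove existence through such fixed points in a wider class of games, and reach equilibria valid from every initial state by a limit argument.

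Our map follows the same principle, but it moves along $g_i$, which omits the visitation factor present in a policy gradient. Together with \eqref{eq:gain}, this removes the need for differentiation, a visitation assumption, a limit argument or an optimality criterion.

\subsection{The main theorem}
We can now state \cite[Theorem 4.2]{B} in full, with explicit thresholds.

\begin{theorem}[Bersetche]\label{teo:main}
Let $f\in\R^{n+1}_{\ge0}$, $w_1,\dots,w_n\in\R^{n+1}$, $0<\eps<1$ and $\delta>0$.
\begin{itemize}
\item[(I)] $\delta$-Generalization. If $\eps<\delta/n^2$, then $\max_{i\in N}|V_i^\eps(P,\one)-V_i^c(P)|<\delta$ for all $P\in\calA^n$.
\item[(II)] $\delta$-Delegation. Let $P$, $k$ and $P^*$ be as in Definition \ref{def:copy}, and let $\hat u_k<\infty$ be as in Theorem \ref{teo:delegation}. If $\eps<\delta/(1+2\hat u_k)$, then $\|V^\eps(P,f)-V^\eps(P^*,f)\|_\infty<\delta$.
\item[(III)] $\delta$-Self-selection. Let $P\in\calP^n$ and $i\in N$. If $P_{ii}=0$, then $V_i^\eps(P,f)=0$. If $\eps<\delta$, then $V_i^\eps(P,f)\ge(1-\delta)f_iP_{ii}$.
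\item[(IV)] Conservation. For all $P\in\calP^n$, $\sum_{i=1}^{n+1}V_i^\eps(P,f)=\sum_{i=1}^{n+1}f_i$.
\item[(V)] Equilibrium. There is a Nash equilibrium of $\mathcal G(N,U,W,\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{teo:classic} gives (I), and \eqref{eq:rate} gives (II) because $s<1$. Theorem \ref{teo:basic} gives (III) and (IV), and (V) is Theorem \ref{teo:nash}.
\end{proof}

\begin{remark}
The limit measure $V=\lim_{\eps\to0}V^\eps$ of \cite{B} was not needed, but its existence follows at once. For $f\ge0$, the first $n$ entries of $V^\eps(P,f)$ are nondecreasing in $t$ by \eqref{eq:series} and bounded by Theorem \ref{teo:basic}, so they converge. The last entry converges by (IV), and arbitrary $f\in\R^{n+1}$ are handled by linearity. Letting $\eps\to0$ shows that $V$ satisfies (I)--(IV), under the same hypotheses, with no error.
\end{remark}

\section{Conclusions}

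For a penalty in $(0,1)$ and nonnegative inherent weights, the approximate delegation property and the existence of equilibria are both statements about one agent changing her weighting, and Lemma \ref{lem:change} describes every such change. For a deviation in the game, it reduces the equilibrium condition to an inequality that Brouwer's theorem supplies. For the copying operation of Definition \ref{def:copy}, it shows that delegating instead of copying turns an explicit amount of weight, of order $\eps$ for fixed $P$ and $f$, into lost votes.

\end{document}
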